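# Exact Forgetting Rates for Filtered Projection-based Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-loop filtered hybrid integrator-gain system (FHIGS) with a stable switching filter is known to forget its initial state asymptotically under bounded inputs. We show that it does so exponentially, uniformly over bounded sets of inputs and initial states, even when the integrator has no leakage. For a minimal filter realization and a common filter state, we determine the worst-case decay up to a constant factor from the real roots of an explicit polynomial. If there are no real roots, such responses coincide after a fixed time. For different filter states and no leakage, we obtain a time constant that is optimal for minimal filters with positive feedthrough in the standard sector. Finally, a leak-free element with a minimal filter is globally incrementally input-to-state stable exactly when the polynomial has no real root. Otherwise its incremental gain on bounded data is of order $\varepsilon\log(1/\varepsilon)$, and we find the leading coefficient.

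## I. Introduction

Nonlinear integrators, starting with Clegg's [2], provide integral action with less phase lag than a linear integrator. The hybrid integrator-gain system (HIGS) [3] achieves this by projecting its dynamics so that input and output remain in a sector. Chu, van den Eijnden, Heertjes and Heemels [1] let the sector depend on a filtered input, which gives FHIGS. Such elements are tuned through their steady-state responses. It therefore matters how fast a steady state is reached and how sensitive it is to the input.

For HIGS, convergence of feedback loops was studied with linear matrix inequalities in [4]. Incremental input-to-state stability ($\delta$ISS) [6] was obtained in [5] for leaky internal dynamics. For FHIGS, the closest result is [1, Theorem 2]: if the filter is stable and the sector gains satisfy $k_1\le0<k_2$, then two responses to the same bounded differentiable input approach each other. Remark 3 of [1] announces exponential estimates and $\delta$ISS in the presence of leakage, but only incremental Lyapunov stability without it. We know of no earlier rate for the leak-free element, which is the one whose describing function is computed in [1].

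This paper makes the following contributions for open-loop FHIGS with a stable filter and arbitrary gains $k_1<k_2$. The optimality and necessity claims in (i)–(iii) assume a minimal filter realization.

1. **(i)** For a common filter state, with or without leakage, we show that responses either merge in a fixed time or have an explicit worst-case decay order $t^\kappa e^{-\rho t}$ (Theorem 1).
2. **(ii)** Without leakage, we strengthen [1, Theorem 2] to an exponential estimate for different initial states and different bounded inputs (Theorem 2). The leading coefficient of its input gain is optimal. Its time constant is optimal when $k_1=0$ and the feedthrough is positive.
3. **(iii)** We characterize $\delta$ISS, and find the exact input growth rate at which leak-free attractivity is lost (Theorem 3).
4. **(iv)** We characterize leak-free attractivity under bounded inputs for the structure with two stable filters (Proposition 1).

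Section II gives the model, and Section III reduces its incremental analysis to a linear problem. Sections IV and V contain the main results. Examples and conclusions follow in Sections VI and VII.

## II. Projected dynamics of open-loop FHIGS

### A. System description

We use the single-filter structure of [1, Section V]. The filter is

$$\dot x_v=A_vx_v+B_vv_1,\qquad v_2=C_vx_v+D_vv_1, \tag{1}$$

with $x_v\in\mathbb R^n$, $n\ge0$, and transfer function $F$. The unprojected dynamics are $\dot x_h=-\alpha x_h+\omega v_1$, where $\alpha,\omega$ are the parameters $\alpha_h,\omega_h$ of [1]. **Throughout, $A_v$ is Hurwitz, $\alpha\ge0$, $\omega>0$ and $k_1<k_2$.**

Put $\ell(v)=\min(k_1v,k_2v)$ and $r(v)=\max(k_1v,k_2v)$. Both are Lipschitz with constant $k=\max(|k_1|,|k_2|)$. For a continuous input $v_1$, we call $x_c=(x_h,x_v)$ a *solution* if (1) holds, $x_h$ is locally absolutely continuous, $\ell(v_2)\le x_h\le r(v_2)$, and almost everywhere

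$$\begin{aligned}x_h>\ell(v_2)&\ \Longrightarrow\ \dot x_h\le-\alpha x_h+\omega v_1,\\ x_h<r(v_2)&\ \Longrightarrow\ \dot x_h\ge-\alpha x_h+\omega v_1.\end{aligned} \tag{2}$$

The projected dynamics of [1] satisfy (2), since the projection only pushes $x_h$ inward from the sector boundary. For locally absolutely continuous inputs the two descriptions agree, because $\dot x_h=k_i\dot v_2$ almost everywhere on $\{x_h=k_iv_2\}$.

For such inputs, each admissible initial state gives a unique global solution. Indeed, the variable $e^{\alpha t}x_h-\omega\int_0^te^{\alpha u}v_1\,du$ turns (2) into a sweeping process. By [7], that process has a unique absolutely continuous solution whenever its nonempty closed convex set moves absolutely continuously.

Any real multiple of a solution is a solution for the same multiple of the input. We write $\|\cdot\|_J$ for the supremum norm on $J$. The letters $C,c$ denote positive constants that depend only on the element and on any chosen rate parameters. Every solution satisfies

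$$\|x_c(t)\|+|v_2(t)|\le C\big(\|x_v(0)\|+\|v_1\|_{[0,t]}\big). \tag{3}$$

For two solutions on $[0,t]$, we write $\delta x_c=x_c-x_c'$, and likewise for other signals. We set $\delta_0=\|\delta x_c(0)\|$ and $\varepsilon=\|\delta v_1\|_{[0,t]}$, and let $M>0$ bound both initial states and both inputs.

### B. Sector polynomials

Let $a(s)=\det(sI-A_v)$ and $b(s)=a(s)F(s)$. Define

$$Q_i(s)=\omega a(s)-k_i(s+\alpha)b(s),\qquad Q=Q_1Q_2. \tag{4}$$

Our main case is

$$Q(s)\ne0\quad\text{for all }s\in[-\alpha,0]. \tag{5}$$

This always holds for $\alpha=0$, since then $Q(0)=\omega^2a(0)^2>0$.

Under (5), let $1/\tau_+$ be the smallest positive root of $Q$ and $-1/\tau_-$ its largest negative root, with multiplicities $m_+$ and $m_-$. If a root does not exist, set the corresponding $\tau_\pm=0$ and $m_\pm=1$. Note that $\alpha\tau_-<1$. Put

$$\tau=\tau_-+\tau_+,\qquad T_0=\sum_{Q(\lambda)=0,\ \operatorname{Im}\lambda>0}\frac{\pi}{\operatorname{Im}\lambda},$$

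counting multiplicities. Finally, let $-1/\tau_v$ be the largest real part of an eigenvalue of $A_v$, with $\tau_v=0$ if $n=0$.

## III. Reduction to the unprojected dynamics

A *corridor of width $d>0$ on $[t_0,t]$* consists of a trajectory of (1) and a solution of $\dot y=-\alpha y+\omega v_1$ such that

$$\ell(v_2(u))+de^{\alpha(t-u)}\le y(u)\le r(v_2(u)),\qquad u\in[t_0,t]. \tag{6}$$

Both $y(u)$ and $y(u)-de^{\alpha(t-u)}$ are then FHIGS responses on which the projection never acts. Conversely, any sufficiently large mismatch produces a corridor, whatever switching has occurred.

**Lemma 1.** *Consider two solutions.*

*(a) Almost everywhere on $\{|\delta x_h|>k|\delta v_2|\}$,*
$$\tfrac{d}{dt}|\delta x_h|\le-\alpha|\delta x_h|+\omega|\delta v_1|.$$

*(b) If $d:=|\delta x_h(t)|-k\|\delta v_2\|_{[t_0,t]}-\omega\int_{t_0}^t|\delta v_1|>0$, then one of the two filter trajectories carries a corridor of width $d$ on $[t_0,t]$.*

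Part (a) is the sector argument of [1], [5]; compare also [8, Proposition 2.8].

*Proof.* By symmetry, consider $\delta x_h>k|\delta v_2|$. Then $x_h>\ell(v_2')+k|\delta v_2|\ge\ell(v_2)$, and similarly $x_h'<r(v_2')$. Hence the first inequality in (2) applies to $x_h$ and the second to $x_h'$. Subtracting gives (a).

For (b), assume $\delta x_h(t)>0$. Integrating (a) backward from $t$ shows, by continuity, that $\delta x_h\ge d+k\|\delta v_2\|_{[t_0,t]}$ on all of $[t_0,t]$. The two inequalities just used therefore hold almost everywhere on this interval.

Let $y,y'$ solve the unprojected dynamics with inputs $v_1,v_1'$ and *terminal* values $x_h(t),x_h'(t)$. The function $e^{\alpha u}(x_h-y)$ is nonincreasing and vanishes at $t$, so $y\le x_h\le r(v_2)$. Likewise $y'\ge x_h'\ge\ell(v_2)-k|\delta v_2|$. Variation of constants gives

$$y(u)-y'(u)\ge e^{\alpha(t-u)}\big(d+k\|\delta v_2\|_{[t_0,t]}\big),$$

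and (6) follows. ∎

Define the *forgetting function* $\Theta(t)$ as the supremum of $|\delta x_h(t)|$ over pairs of solutions with the same input and the same filter state, subject to $\|v_1\|_{[0,t]}\le1$ and $\|x_v(0)\|\le1$. By Lemma 1(b), it equals the supremum of corridor widths on $[0,t]$ under these constraints, or zero if there is no corridor.

For arbitrary pairs and $0<L\le t$, Lemma 1(b), scaling and (3) give

$$|\delta x_h(t)|\le CM\,\Theta(L)+k\|\delta v_2\|_{[t-L,t]}+\omega L\varepsilon. \tag{7}$$

Integrating Lemma 1(a) from the last time at which $|\delta x_h|\le k|\delta v_2|$, or from zero if there is none, gives

$$|\delta x_h(t)|\le\max\{\delta_0,\ k\|\delta v_2\|_{[0,t]}\}+\omega t\varepsilon. \tag{8}$$

## IV. Forgetting rate of open-loop FHIGS

A long corridor must be narrow. To quantify this, put $E_\pm(L)=(1+L)^{m_\pm-1}e^{-L/\tau_\pm}$ if $\tau_\pm>0$, and $E_\pm=0$ otherwise.

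**Lemma 2.** *Assume (5). There are $C$ and $L_0\ge2$ such that every corridor of width $d$ on $[0,t]$, with $t=L_-+L_+$ and $L_\pm\ge L_0$, satisfies*

$$d\le Ce^{-\alpha L_+}\Big(E_-(L_-)\|v_2\|_{[0,1]}+E_+(L_+)\|v_2\|_{[t-1,t]}\Big). \tag{9}$$

*If $Q$ has no real root, no corridor is longer than $T_0$.*

**Theorem 1.** *Exactly one of the following cases occurs.*

*(i) Condition (5) holds and $\tau>0$. Then $\Theta(t)\le C(1+t)^\kappa e^{-\rho t}$, where*

$$\rho=\frac{1+\alpha\tau_+}{\tau_-+\tau_+},\qquad \kappa=\rho\tau_-(m_--1)+(\rho-\alpha)\tau_+(m_+-1). \tag{10}$$

*(ii) $Q$ has no real root. Then $\Theta(t)=0$ for $t>T_0$.*

*(iii) Condition (5) fails. Then $\alpha>0$ and $\Theta(t)\le Ce^{-\alpha t}$.*

*If (1) is minimal, the bounds in (i) and (iii) are attained up to a constant factor for all large $t$, with smooth inputs.*

Both statements are proved in the appendix.

*Remark 1.* For $\alpha=0$, case (i) gives the time constant $\tau_-+\tau_+$. The extremal input first lets $v_2$ decay with time constant $\tau_-$, until the sector is barely wide enough for both responses. It then lets $v_2$ grow with time constant $\tau_+$. The two durations add.

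## V. Incremental stability of open-loop FHIGS

### A. Different initial states and inputs

**Theorem 2.** *Let $\alpha=0$, $\theta>\tau$ and $\theta_v>\tau_v$. Any two solutions on $[0,t]$ satisfy*

$$\|\delta x_c(t)\|\le C\min\Big\{\delta_0,\ Me^{-t/(\theta_v+\theta)}\Big\}+\varepsilon\Big(C+\omega\theta\log\frac{3M}{\varepsilon}\Big), \tag{11}$$

*where the last term is zero for $\varepsilon=0$. If (1) is minimal, then for any choice of $C$:*

*(a) when $\tau>0$, the coefficient $\omega\theta$ cannot be replaced by a number below $\omega\tau$;*

*(b) when $k_1=0$ and $D_v>0$, the time constant $\theta_v+\theta$ cannot be replaced by a positive number below $\tau_v+\tau_-+\tau_+$, even for $\varepsilon=0$.*

*Proof.* Theorem 1 gives $\Theta(L)\le Ce^{-L/\theta}$. Stability of the filter gives

$$\|\delta x_v(u)\|+|\delta v_2(u)|\le C\big(\delta_0e^{-u/\theta_v}+\varepsilon\big),\qquad u\in[0,t]. \tag{12}$$

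Since $\delta_0\le2M$, it remains to bound $\delta x_h(t)$ for $t>0$. Let $L_\varepsilon=\theta\log(3M/\varepsilon)>0$, with $L_\varepsilon=\infty$ and $\varepsilon L_\varepsilon=0$ if $\varepsilon=0$. Taking $L=\min\{\theta t/(\theta_v+\theta),L_\varepsilon\}$ in (7) yields

$$|\delta x_h(t)|\le CMe^{-t/(\theta_v+\theta)}+C\varepsilon+\omega\varepsilon L_\varepsilon .$$

Next, use (7) with $L=L_\varepsilon$ if $t\ge L_\varepsilon$, and (8) otherwise. This gives $|\delta x_h(t)|\le C\delta_0+C\varepsilon+\omega\varepsilon L_\varepsilon$. The two bounds prove (11).

For (a), Theorem 1 provides, for large $t$, a corridor on $[0,t]$ of width $d=ce^{-t/\tau}$ with input and initial filter state bounded by one. Its centre line $y-d/2$ is a response at distance at least $d/2$ from both sector edges.

Keep the initial state and add a constant $\varepsilon>0$ to the input. The edges move by at most $c_1\varepsilon$, with $c_1$ independent of $t$. For $\varepsilon=d/(2\omega t+2c_1)$, the unprojected trajectory $y(u)-d/2+\omega\varepsilon u$ stays in the new sector, so it is a response to the new input. Thus $\delta_0=0$, $M$ can be fixed independently of $t$, and

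$$|\delta x_h(t)|=\omega\varepsilon t=(\omega\tau+o(1))\,\varepsilon\log(1/\varepsilon)\qquad(t\to\infty). \tag{13}$$

This proves (a). Part (b) is proved in Appendix C. ∎

*Remark 2.* For minimal realizations outside case (b), the best time constant lies between $\max(\tau_v,\tau)$ and $\tau_v+\tau$. The lower bound comes from the free filter response and Theorem 1. We do not determine the exact value there.

### B. Inputs without an amplitude bound

We call FHIGS $\delta$ISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all pairs of solutions satisfy $\|\delta x_c(t)\|\le\beta(\delta_0,t)+\gamma(\varepsilon)$, regardless of $M$.

**Theorem 3.** *(i) If $\alpha>0$ or $Q$ has no real root, then $\|\delta x_c(t)\|\le C(e^{-ct}\delta_0+\varepsilon)$. In every other case, FHIGS with a minimal realization (1) is not $\delta$ISS.*

*(ii) Let $\alpha=0$, and consider two solutions on $[0,\infty)$ with a common input. If $\tau_+=0$, then $\delta x_c(t)\to0$ for every input. If $\tau_+>0$, this holds whenever $v_1(t)=O(e^{\mu t})$ for some $\mu<1/\tau_+$, and it fails for $v_1(t)=e^{t/\tau_+}$ and suitable initial states.*

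The case $\alpha>0$ of (i) was announced in [1, Remark 3] for $k_1\le0<k_2$. We include it to complete the characterization.

*Proof.* (i) Let $\alpha>0$, and let $t_0$ be the starting time used to derive (8). Lemma 1(a) and (12) give

$$|\delta x_h(t)|\le Ce^{-\alpha(t-t_0)}\big(\delta_0e^{-t_0/\theta_v}+\varepsilon\big)+\omega\varepsilon/\alpha,$$

which implies the estimate. If $Q$ has no real root, combine (12) with (7) for $t\ge L=T_0+1$, and with (8) for smaller $t$.

In the remaining case, $\alpha=0$ and $\tau>0$. Divide the pair in (13) by $\varepsilon$. The initial states agree and the inputs differ by one, but the mismatch $\omega t$ is arbitrarily large.

(ii) Clearly $\delta x_v\to0$. Suppose $|\delta x_h(t)|\ge2d>0$ for arbitrarily large $t$. Shift the time origin so that $k|\delta v_2|\le d$ throughout. For these $t$, Lemma 1(b) gives a corridor of width $d$ on $[0,t]$. Fix $L_-$ so large that the first term in (9) is below $d/2$ for both filter trajectories. The second term is zero if $\tau_+=0$, and otherwise tends to zero by the growth assumption. This is a contradiction.

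For the failure, let $\lambda=1/\tau_+$ and $Q_i(\lambda)=0$, so that $k_iF(\lambda)=\omega/\lambda$. Choose the filter state so that $v_2=F(\lambda)e^{\lambda t}$. Then $k_iv_2$ and $k_iv_2+(k_{3-i}-k_i)F(\lambda)$ both solve the unprojected dynamics and stay in the sector. Their difference is a nonzero constant. ∎

### C. Steady-state responses

**Corollary 1.** *Every bounded, locally absolutely continuous input on $\mathbb R$ has exactly one solution that is bounded on $\mathbb R$. It attracts all other responses to that input exponentially, and it is $T$-periodic if the input is.*

*Proof.* The filter component must be the unique bounded solution of (1). With this component fixed, start solutions at times $-1,-2,\dots$. Since $\Theta(t)\to0$, they form a Cauchy sequence at every time. By (8), the limit agrees on each $[t_0,\infty)$ with the solution starting from its value at $t_0$. It is therefore a solution, and the sector constraint makes it bounded. Uniqueness follows from $\Theta(t)\to0$, and periodicity from uniqueness. Theorems 2 and 3(i) give the attraction. ∎

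### D. Two filters

In the general structure of [1], (1) is replaced by two filters $v_1=F_1v_0$ and $v_2=F_2v_0$ with a common input $v_0$. Stability of the filters is then not sufficient for attractivity.

**Proposition 1.** *Let $\alpha=0$ and let both filters have Hurwitz state matrices. All pairs of responses to a common bounded input approach each other if and only if $F_1(0)\ne0$ or $F_2(0)=0$.*

*Proof.* Suppose $\delta x_h\not\to0$. The proof of Lemma 1 does not use (1), and $\delta v_1,\delta v_2$ decay exponentially. Hence, for some $d>0$ and $t_0$, and arbitrarily large $t$, one of the two trajectories satisfies (6).

Along it, $v_2$ has constant sign and $|v_2|\ge d/(k_2-k_1)$, so $|\int_{t_0}^tv_2|\ge d(t-t_0)/(k_2-k_1)$. Also, $\omega\int_{t_0}^tv_1=y(t)-y(t_0)=O(1)$. Integrating the filter equations gives $\int_{t_0}^tv_i=F_i(0)\int_{t_0}^tv_0+O(1)$. Therefore $F_2(0)\ne0=F_1(0)$.

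Conversely, suppose $F_2(0)\ne0=F_1(0)$. With $v_0=1$ and both filters at equilibrium, every constant $x_h$ between $k_1F_2(0)$ and $k_2F_2(0)$ is a response. ∎

## VI. Examples

### A. HIGS

For $F=1$, $n=0$ and $k_1=0$, the only root of $Q$ is $\omega/k_2-\alpha$. The exact forgetting rate is therefore $\max(\alpha,\omega/k_2)$, so leakage below $\omega/k_2$ does not improve it. Without leakage, HIGS is not $\delta$ISS, and its worst-case incremental gain on bounded data is $(k_2+o(1))\,\varepsilon\log(1/\varepsilon)$.

### B. A lead filter

The design in [1, Section IV] has $\alpha=0$, $\omega=100$, $k_1=0$, $k_2=1$ and $F(s)=(2.25s+30\pi)/(s+30\pi)$. The roots of $Q$ are approximately $-94.2$, $-63.5$ and $66.0$. The exact worst-case time constant is $\tau\approx30.9$ ms for a common filter state. Theorem 2(b) applies, so for arbitrary initial states it is $\tau_v+\tau\approx41.5$ ms.

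### C. A second-order low-pass filter

Let $\alpha=0$ and $F(s)=\omega_n^2/(s^2+2\zeta\omega_ns+\omega_n^2)$, with $\zeta,\omega_n>0$. Then

$$Q_i(s)=\omega(s^2+2\zeta_i\omega_ns+\omega_n^2),\qquad \zeta_i=\zeta-\frac{k_i\omega_n}{2\omega}.$$

The element is $\delta$ISS exactly when $|\zeta_1|<1$ and $|\zeta_2|<1$. Filtering can thus provide $\delta$ISS without leakage. For $\omega_n=\omega=100$, $\zeta=1/2$, $k_1=0$ and $k_2=1$, any two responses with a common input and filter state coincide after $T_0\approx67.7$ ms.

## VII. Conclusion

The real roots of $Q$ govern the incremental behavior of open-loop FHIGS with one stable filter. For minimal realizations, they determine the forgetting rate for a common filter state. Without leakage, they also decide $\delta$ISS and give the leading incremental gain and the admissible input growth. The exact time constant for different filter states remains open outside the case $k_1=0$, $D_v>0$. Feedback interconnections were not considered.

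## Appendix

We write $\partial$ for differentiation in time, in the sense of distributions where necessary.

### A. Proof of Lemma 2

We test a differential identity against a nonnegative kernel. The half-period factors of this kernel come from posicast control and input shaping [9], [10]. The role of real roots as obstructions under sign constraints is familiar from positive controllability [11].

*Step 1: the identity.* By (6), $v_2$ never vanishes. Replacing $(v_1,x_v,y)$ by $(-v_1,-x_v,de^{\alpha(t-u)}-y)$ if necessary, assume $v_2>0$.

From $a(\partial)v_2=b(\partial)v_1$ we get $\omega a(\partial)v_2=(\partial+\alpha)b(\partial)y$. By (4), this gives

$$Q_2(\partial)(y-k_1v_2)=Q_1(\partial)(y-k_2v_2).$$

By (5), $Q_i(-\alpha)=\omega a(-\alpha)\ne0$. Set

$$q_i(s)=\frac{Q_i(s-\alpha)}{\omega a(-\alpha)},\qquad z_i(u)=e^{-\alpha(t-u)}\big(y(u)-k_iv_2(u)\big).$$

Then $q_i(0)=1$, $z_1\ge d$, $z_2\le0$ and $|z_i|\le(k_2-k_1)e^{-\alpha(t-u)}v_2$. For every smooth $\varphi$ with compact support in $(0,t)$,

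$$\int_0^t\big(z_1\,q_2(-\partial)\varphi-z_2\,q_1(-\partial)\varphi\big)\,du=0. \tag{14}$$

*Step 2: the kernel.* Factor $q_1$ and $q_2$ into real irreducible factors $f$ with $f(0)=1$. To each factor assign a probability density $g_f$ as follows, where $\lambda,\nu>0$:

- for $f=1+s/\lambda$, take $g_f(u)=\lambda e^{-\lambda u}\mathbf 1_{u\ge0}$;
- for $f=1-s/\lambda$, take $g_f(u)=\lambda e^{\lambda u}\mathbf 1_{u\le0}$;
- for $f=((s-\beta)^2+\nu^2)/(\beta^2+\nu^2)$, take $g_f(u)$ proportional to $e^{\beta u}\sin(\nu u)\mathbf 1_{0\le u\le\pi/\nu}$.

In the first two cases, $f(\partial)g_f$ is the unit mass at zero. In the third, it consists of positive masses at $0$ and $\pi/\nu$, with total mass $f(0)=1$.

Let $K$ be the convolution of all the $g_f$, with multiplicity, and a smooth probability density supported in $[0,\sigma]$. Applying $q_i(\partial)$ replaces the densities belonging to $q_i$ by probability measures. Hence $K_i:=q_i(\partial)K$ is a smooth probability density for $i=1,2$.

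Suppose $Q$ has no real root. Then $K$ is supported in $[0,T_0+\sigma]$. If $t>T_0$, choose $\sigma$ and $t_*$ so that $\varphi(u)=K(t_*-u)$ is supported in $(0,t)$. The integral in (14) is then at least $d$, a contradiction. This proves the last assertion of the lemma.

*Step 3: the tails.* In general, fix $\sigma=1$ and let $R$ be the product of the linear factors. Then $R(\partial)K$ has compact support. On either side of that support, $K$ is an exponential polynomial whose exponents are roots of $R$, with polynomial degrees below their multiplicities.

Since $K$ is integrable, only negative exponents occur on the right, and only positive ones on the left. The roots of $R$ nearest to zero on the two sides, when present, are $\alpha-1/\tau_-$ and $\alpha+1/\tau_+$. Thus, for large $L$, $|u|\le1$ and $0\le j\le\deg Q$,

$$|K^{(j)}(L+u)|\le Ce^{\alpha L}E_-(L),\qquad |K^{(j)}(-L+u)|\le Ce^{-\alpha L}E_+(L). \tag{15}$$

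*Step 4: truncation.* Take $\varphi(u)=\chi(u)K(L_--u)$. Here $\chi$ is smooth, has compact support in $(0,t)$, equals one on $[1,t-1]$, and has derivatives bounded independently of $t$. For $L_0$ large enough, the part of (14) over $[1,t-1]$ is at least

$$d\int_{1-L_+}^{L_--1}K_2\ \ge\ d/2.$$

By (15) and the bound on $|z_i|$, the absolute values of the parts over $[0,1]$ and $[t-1,t]$ are at most

$$Ce^{-\alpha t}e^{\alpha L_-}E_-(L_-)\|v_2\|_{[0,1]}\quad\text{and}\quad Ce^{-\alpha L_+}E_+(L_+)\|v_2\|_{[t-1,t]}.$$

The three parts sum to zero, which gives (9). ∎

### B. Proof of Theorem 1

*Upper bounds.* Lemma 1(a) gives $\Theta(t)\le Ce^{-\alpha t}$ in all cases. This proves (iii), and Lemma 2 proves (ii).

For (i), take $t$ large and define $\Lambda$ by

$$L_\pm=L_0+\tau_\pm\big(\Lambda+(m_\pm-1)\log t\big),\qquad L_-+L_+=t.$$

Then $\Lambda\sim t/\tau$. Writing $\asymp$ for equality up to factors bounded above and away from zero, substitution gives

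$$E_\pm(L_\pm)\asymp e^{-\Lambda}\ \text{ if }\tau_\pm>0,\qquad e^{-\alpha L_+-\Lambda}\asymp t^\kappa e^{-\rho t}. \tag{16}$$

Now (3) and (9) prove (i).

*Construction of corridors.* Assume from now on that (1) is minimal. For any smooth $w$, the signals

$$v_1=(\partial+\alpha)a(\partial)w,\quad x_v=(\partial+\alpha)\operatorname{adj}(\partial I-A_v)B_vw,\quad y=\omega a(\partial)w$$

satisfy (1) and the unprojected dynamics, with $v_2=(\partial+\alpha)b(\partial)w$. In particular, $y-k_iv_2=Q_i(\partial)w$. Put $h(u)=de^{\alpha(t-u)}$ and define the slacks

$$p_1=Q_1(\partial)w-h,\qquad p_2=-Q_2(\partial)w.$$

If both are nonnegative, then $(k_2-k_1)v_2=p_1+p_2+h>0$ and (6) holds. By scaling, it suffices to achieve this with $w$ and its first $n+1$ derivatives bounded on $[0,t]$, uniformly in $t$.

Suppose $a(-\alpha)\ne0$. A common root of $Q_1,Q_2$ would be a common root of $a$ and $(s+\alpha)b$, so $Q_1,Q_2$ are coprime. We use two building blocks.

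1. Take $w=\psi h/(\omega a(-\alpha))$ with $\psi$ smooth. On any interval where $\psi\equiv i-1$, $i\in\{1,2\}$, we have $p_i=-h$, and the other slack is zero.
2. Let $\lambda$ be a real root of $Q$ of multiplicity $m$, and let $i(\lambda)$ be the index with $Q_{i(\lambda)}(\lambda)\ne0$. On the span of $u^je^{\lambda u}$, $0\le j<m$, the operator $Q_{i(\lambda)}(\partial)$ is invertible and the other operator is zero. For any $g$ in this span, adding a suitable element of the span to $w$ therefore adds $g$ to $p_{i(\lambda)}$ and leaves the other slack unchanged.

*Lower bound in (i).* Here $a(-\alpha)\ne0$ by (5). Put $i_\pm=i(\pm1/\tau_\pm)$ for the roots that exist, and take $d=c_*e^{-\alpha L_+-\Lambda}$ with $c_*\in(0,1]$ to be chosen. Then $h(u)=c_*e^{-\Lambda}e^{\alpha(L_--u)}$.

If only one of the two roots exists, or if $i_-=i_+$, take $\psi\equiv i_\pm-1$ in block 1. Otherwise, let $\psi$ be a translate of a fixed smooth step, equal to $i_--1$ for $u\le L_--1$ and to $i_+-1$ for $u\ge L_-$. For the roots that exist, use block 2 to add $E_-(u)$ to $p_{i_-}$ and $E_+(t-u)$ to $p_{i_+}$. The terms added to $w$ are fixed decaying exponential polynomials in $u$ and in $t-u$.

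Any function $g(u)=(1+u)^je^{-\lambda u}$ with $j\ge0$ and $\lambda>0$ satisfies $g(u')\le Cg(u)$ for $u'\ge u\ge0$. Apply this to $e^{\alpha u}E_-(u)$ and to $E_+(u)$. With (16), we obtain

$$\begin{aligned}h(u)&\le Cc_*E_-(u)&&\text{on }[0,L_-+L_0],&&\text{if }\tau_->0,\\ h(u)&\le Cc_*E_+(t-u)&&\text{on }[L_--L_0,t],&&\text{if }\tau_+>0,\end{aligned} \tag{17}$$

with $C$ independent of $c_*$ and $t$. If only one root exists, its interval in (17) is all of $[0,t]$.

For small $c_*$, (17) makes both slacks nonnegative outside the transition interval of $\psi$. On that interval, block 1 contributes at least $-Ch$ to each slack. Since $i_-\ne i_+$ there, each slack also receives one of the two positive terms, and both inequalities in (17) apply. Hence $p_1,p_2\ge0$ on $[0,t]$ for a small $c_*$ independent of $t$.

Finally, (17) bounds $h$ uniformly, and hence also $w$ and the required derivatives. By (16), $\Theta(t)\ge ct^\kappa e^{-\rho t}$.

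*Lower bound in (iii).* If $a(-\alpha)\ne0$, then $Q$ has a root $\lambda\in(-\alpha,0]$. Take $d=e^{-\alpha t}$, $\psi\equiv i(\lambda)-1$ and $g=e^{\lambda u}$. The slacks are $e^{\lambda u}-e^{-\alpha u}\ge0$ and zero, and all signals are bounded.

If $a(-\alpha)=0$, take $v_1=0$ and start the filter at a unit eigenvector for $-\alpha$. By observability, $v_2$ is a nonzero multiple of $e^{-\alpha u}$. Both $k_1v_2$ and $k_2v_2$ are then responses. In either case $\Theta(t)\ge ce^{-\alpha t}$. ∎

### C. Proof of Theorem 2(b)

We have $Q_2(0)>0$, and the leading coefficient of $Q_2$ is $-k_2D_v<0$. Hence $\tau\ge\tau_+>0$. For $n=0$ the claim follows from Theorem 1, so let $n\ge1$. We let a filter mismatch decay, transfer it to the integrator, and then preserve it in a corridor.

For large $t$, put

$$S=\frac{\tau_vt}{\tau_v+\tau},\qquad d=ce^{-t/(\tau_v+\tau)}=ce^{-S/\tau_v}=ce^{-(t-S)/\tau}.$$

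Appendix B gives a smooth corridor $(\bar v_1,\bar x_v,\bar v_2,y)$ of width $d$ on $[S,t]$, with $\bar v_2>0$, $|\bar v_1|\le1$ and $\|\bar x_v(S)\|\le1$. Write $\xi=\bar x_v(S)$ and $x^*=y(S)-d/2$. Then $x^*>0$ and $x^*+d/2\le k_2\bar v_2(S)\le c_0$, with $c_0$ independent of $t$.

*Step 1: the filter mismatch.* Let $A_v\zeta=\lambda\zeta$ with $\operatorname{Re}\lambda=-1/\tau_v$. By observability, we can normalize $\zeta$ so that $k_2C_v\zeta=d/8$. Take a common input, $x_h(0)=x_h'(0)=0$, $x_v'(0)=0$, and

$$\delta x_v(u)=\operatorname{Re}\big(e^{\lambda(u-S)}\zeta\big).$$

This mismatch is bounded on $[0,t]$ independently of $t$. Moreover, $k_2\delta v_2(S)=d/8$, and $k_2|\delta v_2|\le d/8$ on $[S,t]$.

*Step 2: raising both integrator states.* For large $N>1$, put $T_N=(c_0+2)/(\omega N)\le1$. On $[S-T_N,S]$, consider the filter trajectory with input $N$ that ends at $\xi$. It is bounded uniformly in $N$ and $t$, because $NT_N$ is fixed. By controllability, a smooth input steers $x_v'$ onto this trajectory and then equals $N$. For fixed $N$, this input can be bounded independently of $t$.

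Since $D_v>0$, we can fix $N$, independently of $t$, so that $k_2v_2$ and $k_2v_2'$ are at least $c_0+2$ on $[S-T_N,S]$. On this interval both integrator states are nonnegative. By (2), they grow at rate at least $\omega N$ while below $c_0+2$. Hence both exceed $c_0+1$ at time $S-\sigma$, for all small $\sigma>0$.

*Step 3: transferring the mismatch.* Put $v^\circ=(x^*/k_2-C_v\xi)/D_v$. This number is bounded independently of $t$, and $v^\circ<\bar v_1(S)<N$. On $[S-\sigma,S]$, modify the input smoothly so that it stays in $[v^\circ,N]$, attains $v^\circ$, and joins $\bar v_1$ at $S$.

On this interval $x_v'=\xi+O(\sigma)$. The minima of $k_2v_2'$ and $k_2v_2$ are therefore $x^*+O(\sigma)$ and $x^*+d/8+O(\sigma)$, and both are positive for small $\sigma$.

Each integrator state starts above its corresponding minimum $\mu$, and is at most $\mu$ when that minimum is attained. By (2), its derivative is at most $\omega v_1$ while it is positive, and at least $\omega v_1$ while it is below $\mu$. It thus ends at $\mu+O(\sigma)$, that is,

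$$x_h'(S)=x^*+O(\sigma),\qquad x_h(S)=x^*+d/8+O(\sigma).$$

*Step 4: preserving the mismatch.* Apply $\bar v_1$ on $[S,t]$. The unprojected trajectories from these two states stay within $d/8+O(\sigma)$ of the centre line $y-d/2$. Their sector edges stay within $d/8+O(\sigma)$ of those of the corridor. The centre line has margin $d/2$, so for $\sigma$ small relative to $d$, both trajectories stay in their sectors and are the FHIGS responses. Consequently

$$\delta x_h(t)\ge d/16=\tfrac{c}{16}\,e^{-t/(\tau_v+\tau)},$$

with $\varepsilon=0$ and $M$ independent of $t$. This rules out every time constant below $\tau_v+\tau$. ∎
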